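# The Limits of Tuning MBAR: A Sharp Approximation Threshold for Removing States and Reallocating Correlated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** When samples are correlated, the error of the Multistate Bennett Acceptance Ratio (MBAR) can fall if some thermodynamic states are discarded. Li, Van Koten, Dinner, and Thiede observed this with their state-by-state error analysis and left open how to remove states and tune the sampling systematically. We determine the best worst-case guarantee that an efficient procedure can have. We consider independent Markov chains on a finite configuration space, with all integrated autocorrelation times between $1$ and $\tau$. Removing states, reallocating samples, and reweighting states all have the approximation threshold $K(\tau)=(1+\tau)^2/(4\tau)$. For each task, an asymptotic variance within a factor $K(\tau)+\varepsilon$ of the optimum can be achieved in polynomial time. For $\tau>1$, the factor $K(\tau)-\varepsilon$ cannot be achieved unless P = NP, even if the states and their dynamics are known exactly. In this sense, no efficient rule for removing states has a better guarantee than keeping them all. For removal and reallocation, the lower bound persists for equal harmonic windows on a two-dimensional grid, with independent samples in every window but one.

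## I. Introduction

Free energy differences are rarely computed from a single simulation. Umbrella sampling and alchemical calculations divide the work among many thermodynamic states, and the resulting data are usually combined with the Multistate Bennett Acceptance Ratio (MBAR) [1–3]. For independent samples, MBAR is asymptotically efficient [4], so additional data never increase its asymptotic variance. This guarantee is lost when the samples come from Markov chains.

Li, Van Koten, Dinner, and Thiede [5] expressed the asymptotic variance of MBAR for correlated data as a sum of contributions from the states. In a two-dimensional umbrella sampling calculation, they used these contributions to select windows to discard, and the error fell by a factor of three. They left a systematic removal procedure to future work and suggested that the contributions could also guide the allocation of samples.

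Several approaches to such tuning exist. Doss and Tan [6] allow the weights of the states in the estimator to differ from the sample fractions, and Roy, Tan, and Flegal [7] give error estimates for this estimator. Roy and Evangelou [8] search for good sets of states by simulated annealing. Predescu *et al.* [9] allocate samples on the fly. To our knowledge, it has not been established how close to the minimum MBAR variance an efficient procedure can be guaranteed to come when samples are correlated.

In the present paper, we answer this question for independently sampled states on finite configuration spaces, assuming P ≠ NP. If all autocorrelation times lie between $1$ and $\tau$, the threshold for the guarantee is the factor

$$K(\tau)=\frac{(1+\tau)^2}{4\tau}.$$

The upper bound adapts a classical estimate for least squares with incorrect weights [10, 11]. Our main contribution is the matching lower bound. We prove it for free energy differences between two Hamiltonians with general intermediate states and, for removal and reallocation, on two-dimensional grids of harmonic windows.

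Two earlier ideas shaped the argument. The first is to view MBAR as an electrical network; for independent samples, Micaletto [12] expresses its variance through an effective resistance. The second is Roughgarden's theorem on Braess's paradox [13]. In traffic networks with linear latencies, closing roads can improve the equilibrium by a factor of $4/3$, yet a reduction from a disjoint paths problem shows that no efficient algorithm has a better guarantee than closing none. Our theorem has the same form, although the objective and the constructions differ.

## II. Background on Asymptotic Error and Approximation

### A. Autocorrelation Times

Let $\Omega$ be a finite set of configurations. For $i=1,\dots,L$, state $i$ has an unnormalized density $q_i>0$ and a distribution $\pi_i=q_i/\sum_xq_i(x)$. We write $\langle g\rangle_i$ and $\operatorname{var}_i(g)$ for the mean and variance under $\pi_i$.

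Each state is sampled by an irreducible, aperiodic Markov chain $X^i_s$, and the chains are independent of one another. Sample averages obey a central limit theorem (CLT) with asymptotic variance

$$\sigma_i^2(g)=\operatorname{var}_i(g)+2\sum_{s\ge1}\operatorname{cov}\{g(X^i_0),g(X^i_s)\},$$

where the covariances are taken in stationarity. The ratio $\sigma_i^2(g)/\operatorname{var}_i(g)$ is the integrated autocorrelation time of $g$.

**Assumption II.1.** For every state $i$ and every function $g$,
$$\operatorname{var}_i(g)\le\sigma_i^2(g)\le\tau\operatorname{var}_i(g).$$

This holds for reversible chains whose nontrivial eigenvalues lie in $[0,\lambda]$, where $\lambda=(\tau-1)/(\tau+1)$.

Our examples use only independent sampling and the following *trap chain*. Fix a distribution $\pi$ and a configuration $y$, the trap. With probability $1-\lambda$, the chain draws a new sample from $\pi$. Otherwise, it stays put if it is at $y$, and it draws from $\pi$ conditioned on $\Omega\setminus\{y\}$ if it is not. This chain is reversible. The centered indicator of $y$ has eigenvalue $\lambda$, and all other nontrivial eigenvalues vanish. Therefore

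$$\sigma^2(g)=\operatorname{var}(g)+(\tau-1)\frac{\operatorname{cov}\{g,\mathbf 1_y\}^2}{\pi(y)(1-\pi(y))},\tag{1}$$

and Assumption II.1 holds.

### B. Approximation Ratios

A tuning algorithm has *ratio* $\rho$ if, on every input, its choice has an asymptotic variance at most $\rho$ times the infimum over the permitted choices.

We give the algorithm all densities and transition matrices exactly, as rational numbers. It can therefore evaluate every state's error contribution for any choice it considers. A practitioner has less information. Our lower bounds show that tuning remains hard when the difficulty of estimating errors is removed entirely.

## III. The MBAR Equations and Their Tuning

We wish to estimate a unitless free energy difference

$$\Delta=-\log\frac{\sum_xw_B(x)}{\sum_xw_A(x)},$$

where $w_A,w_B\ge0$ are nonzero. In an alchemical calculation, $w_A=q_\alpha$ and $w_B=q_\beta$ for two end states $\alpha$ and $\beta$. In umbrella sampling, $q_i=\psi_iq$ for bias functions $\psi_i$, and $w_A=q\mathbf 1_A$ and $w_B=q\mathbf 1_B$ for two regions $A$ and $B$. We define

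$$d=\frac{w_A}{\sum_xw_A(x)}-\frac{w_B}{\sum_xw_B(x)}$$

and assume that $d\neq0$.

A *design* $(\kappa,a)$ consists of sample fractions $\kappa_i$ with $\sum_i\kappa_i\le1$ and weights $a_i$. Both are positive on a nonempty set $S$ of retained states and zero elsewhere. Given a budget $N$, let $\bar\pi_i$ be the empirical distribution of $\lfloor\kappa_iN\rfloor$ successive samples from state $i$. The weighted MBAR equations [6] are

$$\bar m(x)=\frac{\sum_{j\in S}a_j\bar\pi_j(x)}{\sum_{j\in S}a_jq_j(x)e^{\bar f_j}},\qquad e^{-\bar f_i}=\sum_xq_i(x)\bar m(x).\tag{2}$$

The estimate is $\bar\Delta=-\log\left(\sum_xw_B\bar m\big/\sum_xw_A\bar m\right)$. Ordinary MBAR is the case $a=\kappa$.

We consider four tuning problems. In the first two, an initial allocation $\kappa^0$ with positive entries is given.

1. **Removal.** Choose $S$, and set $a_i=\kappa_i=\kappa_i^0$ on $S$.
2. **Reweighting.** Choose $S$ and $a$, and set $\kappa_i=\kappa_i^0$ on $S$.
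3. **Reallocation.** Choose any design with $a=\kappa$.
4. **Joint tuning.** Choose any design.

## IV. The Approximation Threshold for Tuning MBAR

### A. The Asymptotic Variance as the Cost of a Flow

A *flow* is an array of currents $J_i(x)$ such that

$$\sum_xJ_i(x)=0\ \text{ for each } i,\qquad\sum_iJ_i(x)=d(x)\ \text{ for each } x.$$

For arrays supported on the states in $S$, define

$$\operatorname{cost}_\kappa(J)=\sum_{i\in S}\frac{\sigma_i^2(J_i/\pi_i)}{\kappa_i},\qquad (J,J')=\sum_{i\in S}\sum_x\frac{J_i(x)J'_i(x)}{\kappa_i\pi_i(x)},$$

and $\|J\|^2=(J,J)$. If each $J_i$ sums to zero, Assumption II.1 gives

$$\|J\|^2\le\operatorname{cost}_\kappa(J)\le\tau\|J\|^2.\tag{3}$$

The next lemma restates the CLT of Refs. [5, 6] in these terms.

**Lemma IV.1.** *For every design, there is a function $u$, unique up to a constant, such that*

$$J_i(x)=a_i\pi_i(x)\big(u(x)-\langle u\rangle_i\big)\tag{4}$$

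*is a flow. Moreover, $\sqrt N(\bar\Delta-\Delta)$ is asymptotically normal with mean zero and variance $V(\kappa,a)=\operatorname{cost}_\kappa(J)$.*

*Proof.* Let $\Lambda(\eta)=\sum_ia_i\log\langle e^\eta\rangle_i$. This function is strictly convex modulo constants. Its Hessian at zero is $C=\sum_ia_i(\operatorname{diag}\pi_i-\pi_i\pi_i^T)$, whose kernel consists of the constants. The array (4) is a flow exactly when $Cu=d$, which proves the first claim.

With $\bar m=e^\eta$, equations (2) become $\nabla\Lambda(\eta)=\sum_ia_i\bar\pi_i$. By the inverse function theorem, the solution depends smoothly on $\bar\pi$ near $\pi$, and $C\eta=\sum_ia_i(\bar\pi_i-\pi_i)$ to first order. To the same order,

$$\bar\Delta-\Delta=d\cdot\eta=\sum_ia_i\,u\cdot(\bar\pi_i-\pi_i).$$

The Markov chain CLT and the delta method give the variance $\sum_{i\in S}a_i^2\sigma_i^2(u)/\kappa_i$. ∎

For $a=\kappa$, the terms of the cost are the state contributions of Ref. [5]. Equation (4) is Ohm's law for a network that joins state $i$ to configuration $x$ with conductance $a_i\pi_i(x)$. The dynamics affect the cost of the currents but play no part in routing them.

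We will use one consequence of the flow constraints repeatedly. If $J$ and $J'$ are flows supported on $S$, then

$$(J'-J,F)=0\quad\text{whenever}\quad F_i(x)=\kappa_i\pi_i(x)\big(\phi(x)-\phi_i\big),\tag{5}$$

for arbitrary numbers $\phi(x)$ and $\phi_i$.

### B. What Can Be Guaranteed

**Lemma IV.2.** *Under Assumption II.1, $V(\kappa,\kappa)\le K(\tau)\operatorname{cost}_\kappa(J')$ for every flow $J'$ supported on $S$.*

*Proof.* Let $J$ be the flow (4) with $a=\kappa$. On arrays with zero row sums, write $\operatorname{cost}_\kappa(F)=(F,TF)$ with $T$ self-adjoint. By (3), the spectrum of $T$ lies in $[1,\tau]$, so $T+\tau T^{-1}\le(1+\tau)I$. The arithmetic–geometric mean inequality then yields Kantorovich's inequality,

$$(J,TJ)(J,T^{-1}J)\le K(\tau)\|J\|^4.$$

By (5) and the Cauchy–Schwarz inequality, $\|J\|^4=(J,J')^2\le(J,T^{-1}J)(J',TJ')$. Combining the two inequalities proves the lemma. ∎

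**Theorem IV.3.** *Suppose that Assumption II.1 holds.*

*(a) Ordinary MBAR with every state retained has ratio $K(\tau)$ for removal and for reweighting.*

*(b) For every $\varepsilon>0$, one can compute in polynomial time an allocation $\kappa$ with $V(\kappa,\kappa)\le(K(\tau)+\varepsilon)V(\kappa',a')$ for all designs $(\kappa',a')$.*

*Proof.* For (a), let $J'$ be the flow of a competing design $(\kappa',a')$. Then $V(\kappa',a')=\operatorname{cost}_{\kappa^0}(J')$, and Lemma IV.2 applies.

For (b), we use a relaxation in the manner of Elfving's optimal allocation [14]. Let $\Phi(J)=\sum_i\sigma_i(J_i/\pi_i)$, and let $\Phi_*$ be its minimum over all flows. By the Cauchy–Schwarz inequality, every design has variance at least $\Phi_*^2$.

The function $\Phi$ is a sum of square roots of nonnegative quadratic forms. Their coefficients are rational and can be computed from the transition matrices by linear algebra. Also, $\Phi(J)\ge\sum_{i,x}|J_i(x)|\ge\sum_x|d(x)|$, which bounds both the search region and the required precision. The ellipsoid method [15] therefore finds, for any $\delta>0$, a flow $J$ and positive rationals $r_i\ge\sigma_i(J_i/\pi_i)$ with $\sum_ir_i\le(1+\delta)\Phi_*$ in polynomial time.

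Set $\kappa_i=r_i/\sum_jr_j$. Then $\operatorname{cost}_\kappa(J)\le(1+\delta)^2\Phi_*^2$, and Lemma IV.2 with small $\delta$ completes the proof. ∎

### C. What Cannot Be Guaranteed

We first show how removal can gain the full factor $K(\tau)$. Set

$$p_1=\frac{\tau}{1+\tau},\qquad p_2=\frac1{1+\tau}.$$

Take three configurations $(x_1,x_2,o)$, let $d=(p_1,p_2,-1)$, and sample equally from

$$\pi_1=(\delta,\delta,1-2\delta),\qquad\pi_2=\left(\tfrac{1-\delta^2}2,\tfrac{1-\delta^2}2,\delta^2\right).$$

State 1 uses the trap chain with trap $x_2$, and state 2 gives independent samples.

The vector $d$ is the sum of $(\frac12,\frac12,-1)$ and a multiple of $(1,-1,0)$. By (4), the states share the first part in the ratio $2\delta(1-2\delta):\delta^2(1-\delta^2)$ and the second in the ratio $\delta:(1-\delta^2)/2$. As $\delta\to0$, state 1 therefore carries $(\frac12,\frac12,-1)+O(\delta)$, and state 2 contributes $O(1)$ to the variance. If state 2 is removed, state 1 carries $d$. By (1),

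$$V_{\text{both}}=\frac2\delta\cdot\frac{1+\tau}4+O(1),\qquad V_{\text{state 1}}=\frac2\delta\cdot\frac{\tau}{1+\tau}+O(1).\tag{6}$$

The ratio tends to $K(\tau)$. The state that should be removed is sampled perfectly and makes a vanishing relative contribution to the error. It does harm by short-circuiting $x_1$ and $x_2$, which sends half of the current through the trap. Removing the state with the largest contribution would instead raise the variance to at least $2/\delta^2$.

We obtain our main result by replacing state 2 with a collection of states in which the short circuit can be avoided only by solving an NP-hard problem.

**Theorem IV.4.** *Fix a rational $\tau>1$ and $\varepsilon>0$, and consider inputs satisfying Assumption II.1. Each of the four tuning problems has a polynomial-time algorithm with ratio $K(\tau)+\varepsilon$. Unless* P = NP*, none has a polynomial-time algorithm with ratio $K(\tau)-\varepsilon$.*

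*Proof.* Combine Theorem IV.3 with Theorem V.1 below. ∎

Since $K(1)=1$, all four problems can be solved to any accuracy for independent samples. Any allowance for correlation creates a gap, and the gap grows like $\tau/4$.

## V. Applications

We now state the lower bound for the two types of calculation studied in Ref. [5]. Throughout this section, $\tau>1$ is a fixed rational number, $\varepsilon>0$ is fixed, and the initial allocation is $\kappa_i^0=1/L$. Proofs are given in the supplement.

### A. Alchemical Free Energy Differences

**Theorem V.1.** *Unless* P = NP*, none of the four tuning problems has a polynomial-time algorithm with ratio $K(\tau)-\varepsilon$. This holds even if $\Delta$ is the free energy difference between two of the states, these two states use trap chains, all other states give independent samples, and all probabilities $\pi_i(x)$ are at least inverse polynomial in $L$. Under the exponential time hypothesis, this ratio cannot be achieved in time $2^{o(L)}$ times a polynomial in the input length.*

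The intermediate states encode a Boolean formula. They are not restricted to a linear interpolation between the end states. The construction forces some state in each of several groups to receive appreciable weight, and these states create a short circuit unless they describe a satisfying assignment. The argument applies to arbitrary real weights, so fractional choices do not evade it.

The same construction shows that it is hard even to decide whether removal is worth attempting.

**Corollary V.2.** *On inputs satisfying Assumption II.1, it is NP-hard to distinguish between the following cases:*

*(i) some removal reduces the variance by a factor of at least $K(\tau)-\varepsilon$;*

*(ii) no removal or reweighting reduces it by a factor of more than $1+\varepsilon$.*

*Here $\varepsilon$ is taken small enough that the two cases are exclusive.*

### B. Umbrella Sampling on a Two-Dimensional Grid

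One might hope that the regular geometry of umbrella sampling makes tuning easier. Let $\theta:\Omega\to\mathbb R^2$ be a pair of collective variables. Place one window at each integer point $i$ of a square, with bias

$$\psi_i(x)=\exp\left(-\tfrac k2|\theta(x)-i|^2\right)$$

and a common force constant $k$. Let $\Delta$ be the free energy difference between two disjoint sets of configurations.

**Theorem V.3.** *Unless* P = NP*, neither removal nor reallocation has a polynomial-time algorithm with ratio $K(\tau)-\varepsilon$ on such grids. This holds even if one window uses a trap chain, all others give independent samples, and both $k$ and the range of the unbiased energy $-\log q$ are $O(\log L)$.*

## VI. Conclusions

We have found the approximation threshold for tuning MBAR with independent chains on finite spaces, in terms of a bound $\tau$ on the autocorrelation times. Removing states can reduce the variance by at most $K(\tau)$, and this bound is sharp. For example, under Assumption II.1, a threefold reduction in the asymptotic standard deviation requires $\tau\ge17+12\sqrt2\approx34$. Unless P = NP, no efficient rule improves on the worst-case ratio obtained by keeping every state. For reallocation, a convex program attains the threshold to any accuracy.

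These are worst-case statements about asymptotic variances. The hard systems are artificial and have small overlaps, and error contributions may remain an effective guide for typical molecules. Our results show that a better guarantee requires structure beyond a bound on the autocorrelation times, and that for removal and reallocation a regular grid does not supply it.

We leave open the threshold for one-dimensional interpolation paths and for reweighting on two-dimensional grids. Our bounds do not address replica exchange or estimators that use observed transitions [16].

---

# Supplement

## S1. Derivation of the Variance Gap

### A. Outline of the Proof

Both reductions contain two configurations $x_1$ and $x_2$, called *ports*, which play the same role as in (6). We first show that the rescaled variance is close to $\tau/(1+\tau)$ when the retained states keep the ports apart. We then show that it is at least about $(1+\tau)/4$ when the ports have nearly the same potential. Sections S2 and S3 construct systems in which keeping the ports apart solves an NP-hard problem.

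Each system depends on a large integer $t$. In this supplement, $O(\cdot)$ hides factors bounded by a fixed polynomial in $\tau$ and the size of the combinatorial input. These factors do not depend on $t$ or on the design. In particular, $L$ and $|\Omega|$ are $O(1)$. Every requirement that $t$ be large is met by taking $t$ polynomial in the input size, $\tau$, and $1/\varepsilon$.

### B. Two-Port Systems

Set $\gamma_i(x)=t^9\pi_i(x)$. We replace $d$ by a convenient positive multiple $D$ and divide all costs and inner products by $t^9$. These changes multiply every variance by the same constant. We denote the rescaled variance by $W$. After rescaling $u$, the flow of a design is

$$J_i(x)=a_i\gamma_i(x)\big(u(x)-u_i\big),\qquad u_i=\langle u\rangle_i.$$

A *two-port system* has a nonempty set $H$ of *hub* states and a set $\Omega_H\subset\Omega\setminus\{x_1,x_2\}$ with the following properties.

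1. For $h\in H$ and $j=1,2$, we have $\gamma_h(x_j)=1+O(1/t)$. We call $(h,x_j)$ a *port pair*.
2. Every other pair $(i,x)$ is designated *strong* or *weak*. Weak pairs satisfy $\gamma_i(x)=O(t^{-2})$.
3. The strong pairs that involve a hub or an element of $\Omega_H$ are exactly those in $H\times\Omega_H$. Moreover, $\sum_{x\in\Omega_H}D(x)=-1$.
4. The hubs use the trap chain with trap $x_2$. All other states give independent samples.

By (1),

$$W=\sum_{i\in S}\sum_x\frac{J_i(x)^2}{\kappa_i\gamma_i(x)}+(\tau-1)\sum_{h\in H\cap S}\frac{J_h(x_2)^2}{\kappa_h\gamma_h(x_2)(1-\pi_h(x_2))}.\tag{S1}$$

The same formula gives the cost of any other flow supported on $S$. Keeping a single term shows that, for $i\in S$,

$$|J_i(x)|\le\sqrt{W\kappa_i\gamma_i(x)},\qquad a_i|u(x)-u_i|\le\sqrt{W\kappa_i/\gamma_i(x)}.\tag{S2}$$

We write $\kappa_H=\sum_{h\in H}\kappa_h$. We let $\Gamma_S$ be the bipartite graph on $S\cup\Omega$ whose edges are the strong pairs.

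### C. Separated Ports

We call a set $S\supset H$ *separating* if $x_1$ and $x_2$ lie in different components of $\Gamma_S$ and there is a flow $J'$ supported on $S$ such that

- $J'$ vanishes on weak pairs;
- $J'_h(x_j)=p_j/|H|$ on port pairs;
- $J'_i(x)^2/\gamma_i(x)=O(t^{-2})$ on strong pairs.

**Lemma S1.1.** *Let $S$ be separating. Suppose that $a=\kappa$, that $\kappa_i\ge1/t$ on $S$, and that the hubs have equal fractions with $\kappa_H\ge1/L$. Then*

$$\kappa_HW\le\frac\tau{1+\tau}+O(t^{-1/2}).$$

*Proof.* We compare $J'$ with a trial potential, as in the hypercircle method [17]. Let $\phi$ equal $p_j/\kappa_H$ on the component of $\Gamma_S$ containing $x_j$, and zero on all other components. By property 3, $\phi$ vanishes on the hubs. Set $F_i(x)=\kappa_i\gamma_i(x)(\phi(x)-\phi_i)$.

On a strong pair, $F=0$, so the pair adds $O(1/t)$ to $\|J'-F\|^2$. On a weak pair, $J'=0$, so the pair adds $O(t^{-2})$. A port pair adds $O(t^{-2})$ by property 1. Hence $\|J'-F\|^2=O(1/t)$.

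By (5), $J'-J$ is orthogonal to both $F$ and $J$. It follows that $\|J'-J\|^2=(J'-J,J'-F)$, and so $\|J'-J\|=O(t^{-1/2})$. Formula (S1) gives

$$\operatorname{cost}_\kappa(J')=\frac{p_1^2+\tau p_2^2}{\kappa_H}+O(1/t)=\frac{\tau}{(1+\tau)\kappa_H}+O(1/t).\tag{S3}$$

By (3), the square root of the cost is a norm bounded by $\sqrt\tau\,\|\cdot\|$. The triangle inequality completes the proof. ∎

### D. Short-Circuited Ports

**Lemma S1.2.** *Suppose that a design satisfies $W\le\tau L$ and*

$$a_h|u(x_1)-u(x_2)|=O(t^{-1/2})\quad\text{for every }h\in H.\tag{S4}$$

*Then*

$$\kappa_HW\ge\frac{1+\tau}4-O(t^{-1/2}).$$

*Proof.* By (S2), weak pairs carry current $O(1/t)$ and port pairs carry current $O(1)$. Summing the flow constraint over $\Omega_H$ and using property 3 gives

$$\sum_{h\in H}\sum_{x\in\Omega_H}J_h(x)=-1+O(1/t).$$

The currents of each hub sum to zero. Therefore the total port currents $I_j=\sum_{h\in H}J_h(x_j)$ satisfy $I_1+I_2=1+O(1/t)$.

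Next,

$$\frac{J_h(x_1)}{\gamma_h(x_1)}-\frac{J_h(x_2)}{\gamma_h(x_2)}=a_h\big(u(x_1)-u(x_2)\big),$$

so property 1 and (S4) give $I_1-I_2=O(t^{-1/2})$. Thus $I_j=\frac12+O(t^{-1/2})$. Keeping only the port terms of (S1) and applying the Cauchy–Schwarz inequality over the hubs yields

$$\kappa_HW\ge(1-O(1/t))\,(I_1^2+\tau I_2^2).\qquad∎$$

### E. From the Gap to Hardness

**Lemma S1.3.** *Suppose that instances of a decision problem can be mapped in polynomial time to two-port systems with $L\ge2$ such that:*

*(Y) for a positive instance, there is a separating set;*

*(N) for a negative instance, every permitted design with $W\le\tau L$ satisfies (S4).*

*Then a polynomial-time tuning algorithm with ratio $K(\tau)-\varepsilon$ solves the decision problem in polynomial time.*

*Proof.* Let $b=|H|/L$ for removal and reweighting, and let $b=1$ for reallocation and joint tuning. Every permitted design has $\kappa_H\le b$.

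For a positive instance, take a separating set $S$ and $a=\kappa$. In the first two problems, use $\kappa_i=1/L$ on $S$. In the other two, give $1/t$ to each retained state outside $H$ and divide the rest equally among the hubs. Lemma S1.1 gives $bW\le\tau/(1+\tau)+O(t^{-1/2})$.

For a negative instance, a design with $W>\tau L$ has $bW>\tau\ge(1+\tau)/4$. Every other permitted design has $bW\ge(1+\tau)/4-O(t^{-1/2})$ by Lemma S1.2.

For large $t$, the ratio of these bounds exceeds $K(\tau)-\varepsilon$. The variance of the algorithm's output can be evaluated exactly by linear algebra, and its value decides the instance. ∎

## S2. Hard Alchemical Calculations

### A. Construction

Take a Boolean formula in conjunctive normal form with three literals per clause. The hubs are the end states $\alpha$ and $\beta$. The other states are divided into *groups*. Each variable has a group of two *value states*, one for each of its literals. Each clause has a group of three *witness states*, one for each literal occurring in it.

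The configurations are:

- the ports $x_1,x_2$ and a configuration $o$, with $\Omega_H=\{o\}$;
- a *home* $o_i$ for each state $i\notin H$;
- two *probes* $z_g^+,z_g^-$ for each group $g$;
- a *conflict* $y_j$ for each witness state $j$.

For $i\notin H$, define $\gamma_i$ as follows.

| Configuration $x$ | States $i$ | $\gamma_i(x)$ |
|---|---|---|
| $x_1$ | value states | $t^8$ |
| $x_2$ | witness states | $t^8$ |
| $y_j$ | $j$, and the value state of the negation of $j$'s literal | $t^8$ |
| $z_g^\pm$ | members of $g$ | $t^2$ |

All other entries equal $t^{-2}$, except that $\gamma_i(o_i)$ is chosen to make $\sum_x\gamma_i(x)=t^9$.

Set $D(x_j)=p_j$, $D(o)=-1$, $D(z_g^\pm)=\pm1$, and $D=0$ elsewhere. Let $\gamma_\beta$ equal $1$ at the ports and $t^{-2}$ at every other configuration except $o$, which takes the remaining mass. Finally, let

$$\gamma_\alpha=\gamma_\beta+t^{-3}D.$$

We take each $q_i$ proportional to $\gamma_i$. Then $d=\pi_\alpha-\pi_\beta=t^{-12}D$, and every $\gamma_i(x)$ is at least $t^{-2}/2$. The strong pairs are those in the table, the pairs $(i,o_i)$, and the pairs $(\alpha,o)$ and $(\beta,o)$. This is a two-port system.

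### B. Proof of Theorem V.1

To verify (Y), take a satisfying assignment. Retain the hubs, the true value state of each variable, and one true witness for each clause.

A path of strong pairs between the ports would need a conflict $y_j$ adjacent to two retained states. This would make both a literal and its negation true, so there is no such path. Let each hub carry the currents $\frac12(p_1,p_2,-1)$ on $(x_1,x_2,o)$. Let the retained member of each group $g$ carry $\pm1$ on $z_g^\pm$. This defines a flow $J'$ with the required properties, so the retained set is separating.

To verify (N), consider any design with $W\le\tau L$. Fix a group $g$ and write $a_g=\sum_{i\in g}a_i$. By (S2), states outside $g$ carry current $O(1/t)$ at its probes. Subtracting the flow constraints at the two probes gives

$$t^2a_g\big(u(z_g^+)-u(z_g^-)\big)=2+O(1/t)\ge1.$$

Since $\gamma_h\ge t^{-2}/2$ for each hub $h$, (S2) also gives $a_h|u(z_g^+)-u(z_g^-)|=O(t)$. Therefore $a_g>0$ and $a_h=O(t^3)\,a_g$. Choose a member of largest weight in each group and call it the *leader*. Then

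$$a_h=O(t^3)\,a_i\quad\text{for every hub }h\text{ and every leader }i.\tag{S5}$$

The leaders of the variable groups define an assignment. If the formula is unsatisfiable, this assignment falsifies some clause. Let $j$ be that clause's leader. Its literal is false, so the value state $i$ of the negated literal is also a leader. Each pair on the path

$$x_1,\ i,\ y_j,\ j,\ x_2\tag{S6}$$

has $\gamma=t^8$. Applying (S2) and (S5) to the four pairs gives

$$a_h|u(x_1)-u(x_2)|=O(t^3\cdot t^{-4})=O(1/t).$$

This proves (S4). Lemma S1.3 and the NP-completeness of 3-SAT give the first assertion for all four problems.

All probabilities are at least $t^{-11}/2$, which is inverse polynomial in $L$. A formula with $n$ variables and $m$ clauses gives $L=2+2n+3m$. The exponential time hypothesis rules out deciding 3-SAT in time $2^{o(n+m)}$ [18], which gives the last assertion. ∎

### C. Proof of Corollary V.2

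Let $W_{\rm all}$ be the rescaled variance when $a_i=\kappa_i=1/L$ for all $i$. The flow $J'$ above can be formed with any one member of each group, whether or not the formula is satisfiable. By (S3) and Lemma IV.2,

$$\frac2L\,W_{\rm all}\le K(\tau)\frac{\tau}{1+\tau}+O(1/t)=\frac{1+\tau}4+O(1/t).$$

In particular, $W_{\rm all}\le\tau L$. All weights are equal, so (S2) applied along any path of the form (S6) gives (S4). Lemma S1.2 now shows that

$$\frac2L\,W_{\rm all}=\frac{1+\tau}4+O(t^{-1/2}).$$

Comparing this with the two bounds in the proof of Lemma S1.3, we find that satisfiable formulas give case (i) and unsatisfiable formulas give case (ii). ∎

## S3. Hard Umbrella Sampling Calculations

### A. A Planar Connectivity Problem

Gray, Kammer, Löffler, and Silveira [19] proved that the following problem is NP-hard. Given a planar graph $G$ and disjoint nonempty vertex sets $Z_1,Z_2$, decide whether $G$ has two vertex-disjoint connected subgraphs containing $Z_1$ and $Z_2$, respectively.

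We may assume that $G$ is connected, since otherwise the problem is trivial or reduces to one component. Any solution can then be enlarged until the two subgraphs cover all vertices, at which point an edge joins them. By trying every oriented edge and adding its endpoints to the two sets, we may also assume that there is a marked edge $e_0=v_1v_2$ with $v_j\in Z_j$. Thus the marked problem has no polynomial-time algorithm unless P = NP. Let $n$ be the number of vertices.

We use a visibility representation of $G$ [20]. This is a drawing, computable in polynomial time, with integer coordinates of size linear in $n$. The vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its endpoints and whose interior meets nothing else.

Double all coordinates, and call the unit segments of the drawing *links*. On each edge segment, choose one interior lattice point as its *switch*. Deleting the switches and their incident links leaves one tree $T_v$ for each vertex $v$.

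Place a window at every lattice point of a square containing the drawing. We call the windows in the trees $T_v$ *wire windows*. The only hub is the switch $h$ of $e_0$. Its neighbors in the drawing are $i_1\in T_{v_1}$ and $i_2\in T_{v_2}$.

### B. Construction

We specify each configuration by its position $\theta(x)$ and a level $\ell(x)$. Several configurations may share a position.

| Configuration | Position | Level |
|---|---|---|
| a home for each window $i$ | $i$ | $t^9$ |
| one for each link not incident to $h$ | midpoint of the link | $t^8$ |
| the port $x_j$, $j=1,2$ | $\frac34i_j+\frac14h$ | $t^8$ |
| the sources listed below | a window center | $t^4\lvert D(x)\rvert$ |

The function $D$ vanishes except on the following *sources*:

- one at $h$ with $D=-1$, and one at each $i_j$ with $D=p_j$;
- two at each wire window, with $D=1$ and $D=-1$;
- for each $v\in Z_1\setminus\{v_1\}$, one at a window of $T_v$ with $D=t$ and one at $i_1$ with $D=-t$;
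- for each $v\in Z_2\setminus\{v_2\}$, one at a window of $T_v$ with $D=nt$ and one at $i_2$ with $D=-nt$.

Let $r(x)$ be the distance from $\theta(x)$ to the nearest window. Define

$$q(x)=\ell(x)\,t^{16r(x)^2},\qquad\psi_i(x)=t^{-16|\theta(x)-i|^2}.$$

All exponents are integers. The force constant is $k=32\log t$, and the range of $-\log q$ is at most a constant times $\log t$. For fixed $\tau$ and $\varepsilon$, both are logarithmic in $L$.

Take $A=\{D>0\}$ and $B=\{D<0\}$. Since $q=t^4|D|$ on the sources and $\sum_xD(x)=0$, the vector $d$ is a positive multiple of $D$.

Call $(i,x)$ strong if $i$ is a nearest window to $\theta(x)$. For these pairs, $q_i(x)=\ell(x)$. For the port pairs,

$$q_h(x_j)=t^8\,t^{-16(9/16-1/16)}=1.$$

For every other pair, $|\theta(x)-i|^2\ge r(x)^2+1$, so $q_i(x)\le t^{-7}$. Each normalization constant is $t^9(1+O(1/t))$, and hence $\gamma_i(x)=q_i(x)(1+O(1/t))$. We obtain a two-port system in which $\Omega_H$ consists of the home and the source at $h$.

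### C. Proof of Theorem V.3

To verify (Y), take the two disjoint connected subgraphs. Retain the hub, all wire windows, and the switches of the edges in these subgraphs. The ports then lie in different components of $\Gamma_S$. The sum of $D$ is $p_j$ on the component of $x_j$, it is $-1$ on the component of $h$, and it is zero on every other component.

Let the hub carry current $p_j$ at $x_j$ and $-1$ at its source. What remains of $D$ sums to zero on each component, so it can be routed along a spanning tree of that component with currents $O(t)$. Homes carry no current. A source $x$ is a leaf and carries $D(x)$, which gives $J'_i(x)^2/\gamma_i(x)=O(t^{-3})$. All other strong pairs give $O(t^{-6})$. Thus the retained set is separating.

To verify (N), consider a design with $a=\kappa$ and $W\le\tau L$. Call a window *heavy* if $\kappa_i\ge t^{-7}$ and *light* otherwise. We proceed in three steps.

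*Every wire window is heavy.* At its source with $D=1$, all other windows are weakly paired. The wire window therefore carries current $1+O(1/t)$ there. By (S2), $\kappa_i\ge1/(2\tau Lt^4)\ge t^{-7}$.

*Each terminal set is connected through heavy switches.* Let $G'$ be the spanning subgraph of $G$ formed by the edges other than $e_0$ whose switches are heavy. Fix a component $Q$ of $G'$. Let $U$ consist of the wire windows of its vertices and the switches of its edges. Let $X$ be the set of configurations strongly paired with a window in $U$. The flow constraints give

$$\sum_{x\in X}D(x)=\sum_{i\notin U}\sum_{x\in X}J_i(x)-\sum_{i\in U}\sum_{x\notin X}J_i(x).$$

Every term on the right comes from a weak pair, a port pair, or a light switch paired with one of its links. By (S2), these carry currents $O(1/t)$, $O(1)$, and $O(\sqrt{t^{-7}t^8})$, respectively. Hence the sum is $O(t^{1/2})$.

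On the other hand, the definition of $D$ gives

$$\sum_{x\in X}D(x)=t(m_1+nm_2)+O(1),\qquad m_j=|Q\cap Z_j|-|Z_j|\,\mathbf 1\{v_j\in Q\}.$$

For large $t$, the integer $m_1+nm_2$ must vanish. Since $|m_1|<n$, this forces $m_1=m_2=0$. Consequently, the component of $G'$ containing $v_j$ contains all of $Z_j$.

*The ports are short-circuited.* For a negative instance, these two components must coincide. There is then a path of strong pairs from $x_1$ to $x_2$ that passes only through heavy windows and link configurations. It has $O(1)$ pairs, each with $\gamma_i(x)\ge t^8/2$. Since $a=\kappa$, (S2) gives

$$|u(x)-u_i|\le\sqrt{\frac{W}{\kappa_i\gamma_i(x)}}=O(t^{-1/2})$$

on each pair. Summing along the path and using $a_h\le1$ proves (S4).

Lemma S1.3 now applies to removal and to reallocation, which completes the proof. ∎
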